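# How Far Does a Student Travel During Distillation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent theory shows that distillation escapes a contamination detector when the student's predictions follow a sufficiently short path. The accompanying bound on that path is exponential in the reciprocal of the smallest teacher probability. We determine how long the path can be under forward-KL gradient flow on the logits. For a vocabulary of size $V$, the worst-case length in total variation is $\log V+O(1)$. More generally, we bound the length by an explicit function of the two endpoints and show that this function has the right order in each of its parameters. The path exceeds the straight segment by a worst-case factor of $\Theta(\log V)$ in total variation, and of $\Theta(\sqrt{mV})$ in the Euclidean norm on $m$ positions. From the uniform initialization, its length is at most an absolute constant for every teacher, which improves an $O(\log\log V)$ bound known for Zipfian targets. It also follows that a Lipschitz detector can reverse its verdict by a fixed margin only $O(\log V)$ times, and this is tight.

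## 1 Introduction

A contamination detector decides from a model's predictions whether a text was used in training. Anonymous (2027) showed that distillation can defeat such detectors. If the initial student and the teacher both score below the threshold, and the path between them is short relative to their margins, then no checkpoint is flagged.

This raises the question of how long the path is. Under Fisher–Rao gradient flow it is a straight segment. Under ordinary gradient flow on the logits it is curved, and Anonymous (2027, Eq. 27) bounds its length by the endpoint distance times a factor exponential in the reciprocal of the smallest teacher probability. That estimate is intended only to prove finiteness. It leaves open whether rare tokens can make the path arbitrarily long.

A multiple-choice question shows what can happen. Suppose the student is almost sure of a wrong answer and ranks the teacher's answer last. Training lowers the favorite until it ties with the runner-up. It then lowers both until they tie with a third wrong answer, and so on. Admitting the $k$-th wrong answer moves probability mass $1/k$, so the student travels about $\log V$ before reaching the teacher.

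We prove that this example is the worst case up to an additive constant. The difficulty is that a token's probability may change direction repeatedly, and tokens evolve on arbitrarily different time scales. We handle both with a potential function that measures how far the student would still move if the softmax Jacobian were frozen at its current value. The resulting bound needs no lower bound on any probability.

## 2 Related Work

**Path lengths of gradient flows.** The closest result is Lemma C.8 of Benhaim et al. (2026). For the same flow, with uniform initialization and a Zipfian target, it bounds the total variation length by $O(\log\log V)$. Theorem 3 improves this to $O(1)$ for every target, and it also covers every initialization. Manselli & Pucci (1991) and Gupta et al. (2021) bound the length of convex gradient flows in parameter space. Here those bounds involve the distance between logits, which diverges near the boundary of the simplex. Our Euclidean lower bound adapts the example of Gupta et al., a quadratic with widely separated eigenvalues.

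**Incremental learning and averaging.** Berthier & Pillaud-Vivien (2026) show that mirror flows started near the boundary pass through a sequence of constrained minimizers, including on the simplex. The example above is an instance of their mechanism, and its harmonic sum is familiar from uniform metrical task systems (Borodin et al., 1992). The student–teacher residual evolves as an averaging system, and our use of sorted partial sums follows Hendrickx & Tsitsiklis (2013). With the Jacobian frozen, the dynamics are those of Bouchaud's trap model on the complete graph, which Bovier & Faggionato (2005) analyze by contour integration. We use that technique to obtain $\ell_1$ estimates that are uniform in the rates.

## 3 Preliminaries

**The distillation flow.** Fix a position, a teacher distribution $q$ on $V\ge2$ tokens, and a strictly positive initial student $p_0\ne q$. We allow zeros in $q$, so hard labels are included. Gradient flow of $\mathrm{KL}(q\|p)$ on the logits of $p$ gives
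$$\dot p=J(p)(q-p),\qquad J(p)=\operatorname{diag}(p)-pp^\top .$$
With the residual $r=p-q$ and its mean $c=\langle p,r\rangle$, this reads
$$\dot p_i=p_i(c-r_i).\tag{1}$$
We denote training time by $u$ and study the total variation length
$$\mathrm{Len}(p_0,q)=\frac12\int_0^\infty\|\dot p(u)\|_1\,du .$$
For a sequence of $m$ positions, the tuples $P(u)$ and $Q$ collect the student and teacher distributions. Each position follows (1), and $\|\cdot\|_2$ is the Euclidean norm over all $mV$ entries.

**Endpoint statistics.** Write $y^\pm=\max\{\pm y,0\}$, coordinatewise for vectors. Let $\delta(u)=\|r^+\|_1=\|r^-\|_1$ be the total variation distance to the teacher, and set
$$\delta_0=\delta(0),\qquad k_\pm=\frac{\delta_0^2}{\|r(0)^\pm\|_2^2}\in[1,V].$$
Thus $k_+$ is the effective number of tokens that the student overweights, and $k_-$ is the effective number that it underweights. Logarithms are natural, and $H_n=\sum_{k\le n}1/k$. The letter $C$ denotes an absolute constant that may change between lines, and $X\lesssim Y$ means $X\le CY$.

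## 4 Why the Distillation Path Is Short

Section 4.1 bounds the length in terms of the endpoints and shows that the bound is tight. Section 4.2 finds the leading constant in the worst case.

### 4.1 Two Endpoints, Three Statistics

Define
$$\Lambda(\delta,a,b)=\delta\left(1+\log\frac Va+\log\min\Big\{\frac Vb,\frac1\delta\Big\}\right).$$
The first term is the cost of moving straight to the teacher. The second is the cost of spreading the student's excess probability over the vocabulary, and the third is the cost of spreading its deficit.

**Theorem 1 (The endpoints control the length).** *For every strictly positive $p_0$ and every $q\neq p_0$,*
$$\mathrm{Len}(p_0,q)\le C\,\Lambda(\delta_0,k_+,k_-).$$

The proof is in Appendix A.3. The function $\Lambda$ increases with $\delta$ and decreases with $a$ and $b$. The next theorem therefore shows that it gives the worst-case order under any constraint of the following form.

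**Theorem 2 (Every term is necessary).** *Let $0<\delta\le1$ and $1\le a,b\le V/4$. There are strictly positive $p_0,q$ with $\delta_0\le\delta$, $k_+\ge a$ and $k_-\ge b$ such that*
$$\mathrm{Len}(p_0,q)\ge C^{-1}\Lambda(\delta,a,b).$$

The proof is in Appendix A.4. Since $\delta\log(1/\delta)$ is bounded, the third term never contributes more than a constant. *A long path therefore requires a student whose excess probability is concentrated on a small fraction of the vocabulary.*

### 4.2 The Longest Path

The largest excess $M=\max_i r_i$ gives a sharper account of the early motion. The student can move a distance $\ell$ only if $M$ falls by a factor of at least $e^{\ell}$. Once $M\le1/V$, Theorem 1 leaves only a constant amount of travel.

**Theorem 3 (The worst-case length).** *With $M_0=\max_i(p_{0,i}-q_i)$,*
$$\mathrm{Len}(p_0,q)\le\log\max\{1,VM_0\}+C.$$
*In particular, $\mathrm{Len}(p_0,q)\le C$ for every teacher when $p_0$ is uniform. Over strictly positive pairs,*
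$$\log V\le H_{V-1}\le\sup_{p_0,q}\mathrm{Len}(p_0,q)\le\log V+C.$$

The proof is in Appendix A.5.

## 5 Consequences for Detection and Their Limits

### 5.1 The Cost of a Curved Path

Theorem 1 of Anonymous (2027) considers a score $s$ with Euclidean Lipschitz constant $L_s$, a threshold $\tau$, and positive margins $\rho_0=\tau-s(P_0)$ and $\rho_Q=\tau-s(Q)$. It guarantees non-detection when $L_s\int_0^\infty\|\dot P\|_2\,du<\rho_0+\rho_Q$. For Fisher–Rao flow, the integral equals $\|P_0-Q\|_2$. We determine how much larger it can be for logit flow.

**Theorem 4 (Inflation over the straight path).** *With suprema over distinct, strictly positive endpoints,*
$$H_{V-1}\le\sup\frac{\mathrm{Len}(p_0,q)}{\delta_0}\le C\log V,\qquad
\sqrt{m(V-1)}\le\sup\frac{\int_0^\infty\|\dot P\|_2\,du}{\|P_0-Q\|_2}\le C\sqrt{mV}.$$

The upper bound replaces the exponential factor by one that does not depend on the teacher. The lower bound shows a limitation of the path-length condition. Because $\|P(u)-Q\|_2$ never increases, $L_s\|P_0-Q\|_2<\rho_Q$ already prevents detection. For comparable margins, the path-length condition can be stricter than this by a factor of order $\sqrt{mV}$.

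### 5.2 How Often a Verdict Can Change

When the margins are too small to prevent detection, the length still limits the disagreement among checkpoints. Call each passage between $\{s\le\tau-\gamma\}$ and $\{s\ge\tau+\gamma\}$ a *$\gamma$-reversal*. Let $\mathrm{TV}(P,P')$ be the total variation distance averaged over positions.

**Corollary 5 (Logarithmically many reversals).** *If $s$ is $L$-Lipschitz for $\mathrm{TV}$, the distillation path has at most*
$$\frac{CL}{\gamma}\,\mathrm{TV}(P_0,Q)\log V$$
*$\gamma$-reversals. For $m=L=1$ and $\gamma=1/8$, some score and some strictly positive endpoints give at least $\lfloor\log_2(V-1)\rfloor$ reversals.*

Theorem 4 and Corollary 5 are proved in Appendix A.5.

### 5.3 Scope

The length at a position is unchanged by a reparametrization of time. For a student with separate logits at each prefix, token-level on-policy forward-KL training multiplies (1) by the probability of the prefix (Strauss et al., 2026, Lemma 1). Our upper bounds therefore cover both online and offline distillation of such students. They do not cover shared parameters, finite step sizes, or the Jensen–Shannon objective. The lower bounds use constructed distributions and scores, and make no claim about typical language models.

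## 6 Conclusion

Under forward-KL logit flow, a student travels at most $\log V+O(1)$ in total variation, and some students travel that far. Three endpoint statistics determine the worst-case length up to a constant factor. Two finer questions remain open. We do not know whether the supremum in Theorem 3 is exactly $H_{V-1}$. For the Euclidean length at one position, our arguments place the supremum between $H_{V-1}$ and $\sqrt2\log V+C$, leaving the leading constant undetermined.

## References

Anonymous. Why can policy distillation evade data contamination detection? Under review at ICLR, 2027.

Adélie Benhaim, Francis Bach, and Frederik Kunstner. The cross-entropy gap: Scaling laws for sign descent and gradient descent. arXiv:2612.02334, 2026.

Raphaël Berthier and Loucas Pillaud-Vivien. Incremental learning in mirror flows. arXiv:2606.23198, 2026.

Allan Borodin, Nathan Linial, and Michael Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 39(4), 1992.

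Anton Bovier and Alessandra Faggionato. Spectral characterization of aging: The REM-like trap model. *Annals of Applied Probability*, 15(3), 2005.

Chirag Gupta, Sivaraman Balakrishnan, and Aaditya Ramdas. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 22(68), 2021.

Julien Hendrickx and John Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Transactions on Automatic Control*, 58(1), 2013.

Paolo Manselli and Carlo Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, 38, 1991.

Hubert Strauss, Liam Fowl, and Noam Razin. Which tokens, in what order, and how fast? A theoretical analysis of on-policy distillation objectives. arXiv:2611.23397, 2026.

## A Complete Proofs

We first collect monotone quantities and estimate the flow with a frozen Jacobian. We then combine them to prove Theorem 1, construct the lower bounds, and deduce the remaining statements. Claims about derivatives of locally Lipschitz functions hold almost everywhere.

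### A.1 Monotone Quantities

We repeatedly use $\sum_ip_i(r_i-c)=0$ and $p_i\ge r_i^+$. By uniqueness of solutions, $\delta(u)>0$ at every finite time.

**Lemma 1.** *Along (1), the following hold.*

*(a) The norms $\|r^+\|_2$ and $\|r^-\|_2$ are nonincreasing, and $-\frac d{du}\|r^+\|_2^2\ge2\sum_ip_i(r_i^+-c^+)^2$.*

*(b) $-\dot\delta\ge c^-\delta$, and $\delta(u)\to0$.*

*(c) Let $S_k$ be the sum of the $k$ largest entries of $r^+$. If $r_1\ge\dots\ge r_V$ at the time considered, then $-\dot S_k\ge k\,r_k^+(r_k-c)^+$.*

*Proof.* (a) For a convex $C^1$ function $f$,
$$-\frac d{du}\sum_if(r_i)=\sum_ip_i\big(f'(r_i)-f'(c)\big)(r_i-c)\ge0.$$
Take $f(\xi)=(\xi^\pm)^2$ and use $(r_i^+-c^+)(r_i-c)\ge(r_i^+-c^+)^2$.

(b) We have $\dot\delta=\sum_{r_i>0}p_i(c-r_i)$. If $c<0$, this is at most $c\sum_{r_i>0}p_i\le c\delta$. If $c\ge0$, it equals $-\sum_{r_i\le0}p_i(c-r_i)\le0$. Also $\frac d{du}\mathrm{KL}(q\|p)=-\|r\|_2^2$, so $\|r\|_2^2$ is integrable. Hence the nonincreasing function $\delta$ tends to zero.

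(c) We have $S_k=\max_{|I|\le k}\sum_{i\in I}r_i$. At a point of differentiability, its derivative is that of any maximizing sum, so $-\dot S_k=\sum_{i\le k,\ r_i>0}p_i(r_i-c)$. The sequence $p_i(r_i-c)$ sums to zero and its positive terms come first. Every initial sum is therefore nonnegative. If $r_k>c^+$, each of the first $k$ terms is at least $r_k(r_k-c)$. ∎

### A.2 The Flow with a Frozen Jacobian

For $\beta\in(0,\infty)^V$, define
$$A_\beta=\operatorname{diag}(\beta)-\frac{\beta\beta^\top}{\sum_i\beta_i},\qquad K_\beta(t)=A_\beta e^{-tA_\beta},\qquad \Psi(y,\beta,T)=\int_0^T\|K_\beta(t)y\|_1\,dt.$$
The matrix $A_\beta$ is positive semidefinite and annihilates $\mathbf 1$, and $A_p=J(p)$. The quantity $\Psi$ is the $\ell_1$ length of the linear flow $e^{-tA_\beta}y$ up to time $T$. Write $\partial_i=\partial/\partial\log\beta_i$ and
$$\phi_i(t)=\frac{t\beta_i}{1+t\beta_i},\qquad N(t)=\sum_i\phi_i(t),\qquad n_y(t)=\sum_i\phi_i(t)|y_i|.$$
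Primes denote derivatives in $t$, so $t\phi_i'=\phi_i(1-\phi_i)$.

**Lemma 2.** *For all $y\in\mathbb R^V$ and $t>0$,*
$$\|K_\beta(t)y\|_1\lesssim n_y/t,\tag{2}$$
$$\|\partial_iK_\beta(t)y\|_1\lesssim\phi_i'\,\big(|y_i|+n_y/N\big),\tag{3}$$
$$\|K_\beta(t)y\|_1\lesssim n_y'+n_y\min\Big\{\frac{N'}N,\ \frac1t-\frac{N'}N\Big\}.\tag{4}$$

*Proof.* **Step 1: write a contour integral.** Let $\Gamma$ consist of the rays $\{\xi e^{\pm2\pi\mathrm i/3}:\xi\ge1\}$ and the unit arc joining them through $1$, oriented upward. Cauchy's formula, applied to each eigenvalue, gives
$$tK_\beta(t)y=\frac1{2\pi\mathrm i}\int_\Gamma e^\zeta Y(\zeta)\,d\zeta,\qquad Y=tA_\beta(\zeta+tA_\beta)^{-1}y.\tag{5}$$
Every fixed power of $|\zeta|$ is integrable against $|e^\zeta|$ on $\Gamma$.

Let $g=(\zeta+tA_\beta)^{-1}y$, and let $\bar g$ be its $\beta$-weighted mean. Then $Y_i=t\beta_i(g_i-\bar g)$ and $(\zeta+t\beta_i)(g_i-\bar g)=y_i-\zeta\bar g$. Since $\sum_iY_i=0$, we obtain
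$$Y_i=\psi_i(y_i-\mu),\qquad\psi_i=\frac{t\beta_i}{\zeta+t\beta_i},\qquad\mu=\frac{\sum_i\psi_iy_i}{\sum_i\psi_i}.$$

**Step 2: bound the coefficients.** For $\zeta\in\Gamma$ and $\xi\ge0$, we have $(1+\xi)/2\le|\zeta+\xi|\le|\zeta|(1+\xi)$. Therefore
$$\phi_i/|\zeta|\le|\psi_i|\le2\phi_i,\qquad|1-\psi_i|\le2|\zeta|(1-\phi_i).$$
All the $\psi_i$ lie in one sector of opening at most $2\pi/3$, so $|\sum_i\psi_i|\ge\frac12\sum_i|\psi_i|$. It follows that $\omega=\psi/\sum_i\psi_i$ satisfies $\|\omega\|_1\le2$, and that $|\mu|\le4|\zeta|n_y/N$. Since $Y_i=\psi_iy_i-\omega_i\sum_j\psi_jy_j$, we get $\|Y\|_1\le6n_y$. This proves (2).

**Step 3: differentiate in the rates.** Direct calculation gives
$$\partial_iY=\psi_i(1-\psi_i)(y_i-\mu)(e_i-\omega),$$
where $e_i$ is a standard basis vector. Its $\ell_1$ norm is at most $12|\zeta|\,t\phi_i'\,(|y_i|+|\mu|)$, which proves (3).

**Step 4: integrate by parts.** In (5) we may replace $Y$ by $-dY/d\zeta$. Each $\psi_i$ depends on $\beta_i$ and $\zeta$ only through their ratio, so
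$$-\zeta\frac{dY}{d\zeta}=\sum_i\partial_iY=\sum_i\psi_i(1-\psi_i)y_i(e_i-\omega)-\mu v,\qquad v=\sum_i\psi_i(1-\psi_i)(e_i-\omega).$$
The first term on the right has norm at most $12|\zeta|\,tn_y'$. Because $\sum_i\psi_i(e_i-\omega)=0$, we also have $v=-\sum_i\psi_i^2(e_i-\omega)$. The two expressions for $v$ give
$$\|v\|_1\lesssim|\zeta|\min\Big\{\sum_i\phi_i(1-\phi_i),\ \sum_i\phi_i^2\Big\}=|\zeta|\min\{tN',\ N-tN'\}.$$
Together with the bound on $\mu$, this proves (4). ∎

For $y\ne0$, define
$$\mathcal E(y)=\int_0^V\min\{\|y\|_1,\sqrt\xi\,\|y\|_2\}\,\frac{d\xi}\xi=\|y\|_1\Big(2+\log\frac{V\|y\|_2^2}{\|y\|_1^2}\Big).\tag{6}$$

**Lemma 3.** *If $\sum_i\beta_i=1$, then*

*(a) $\Psi(y,\beta,T)\lesssim\mathcal E(y)$;*

*(b) $\Psi(y,\beta,T)\lesssim\|y\|_1\big(1+\log(T/N(T))\big)$;*

*(c) $\sum_i|y_i|\int_0^T\|\partial_iK_\beta(t)y\|_1\,dt\lesssim\sum_i\phi_i(T)y_i^2$.*

*Proof.* Integrate (4). The term $n_y'$ contributes at most $\|y\|_1$. For (a), take the first entry of the minimum, use $n_y\le\min\{\|y\|_1,\sqrt N\|y\|_2\}$, and substitute $\xi=N(t)\le V$. For (b), take the second entry. It integrates to $\log(T/N(T))$, because $N(t)/t\to1$ as $t\to0$.

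For (c), let $W=\sum_i\phi_i(T)y_i^2$. By (3), the left side is at most a constant times $W+\int_0^Tn_y'n_y/N\,dt$. Regard $f=n_y'/N'$ as a function of $\xi=N(t)$, extended by zero beyond $N(T)$. Then $n_y=\int_0^\xi f$. Cauchy–Schwarz gives $f^2N'\le\sum_i\phi_i'y_i^2$, so $\int f^2d\xi\le W$.

Hardy's inequality states that $\xi^{-1}\int_0^\xi f$ has $L^2(0,\infty)$ norm at most $2\|f\|_{L^2}$. Hence
$$\int_0^T\frac{n_y'n_y}N\,dt=\int f(\xi)\Big(\frac1\xi\int_0^\xi f\Big)d\xi\le2W.\qquad∎$$

### A.3 The Endpoint Bound

We prove Theorem 1. Steps 1–5 concern the interval $[0,u_1]$, where $u_1$ is the first time at which $\delta=\delta_0/2$. Put
$$\mathcal E_\pm=\mathcal E(r(0)^\pm)=\delta_0\big(2+\log(V/k_\pm)\big),\qquad\ell=1+\log(1/\delta_0).$$
The objects of Appendix A.2 are evaluated at $\beta=p(u)$.

**Step 1: choose a horizon.** Let
$$T(u)=\delta_0/\|r^+(u)\|_2^2.$$
This function is $C^1$ and nondecreasing. It starts at $k_+/\delta_0$. Since $\|r^+\|_2^2\ge\delta^2/V$, it is at most $T_*=4V/\delta_0$. By $p_i\ge r_i^+$ and Cauchy–Schwarz,
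$$\frac{N(T)}T\ge\sum_i\frac{r_i^+}{1+Tr_i^+}\ge\frac{\delta^2}{\delta+T\|r^+\|_2^2}=\frac{\delta^2}{\delta+\delta_0}\ge\frac{\delta_0}6.$$
As $N(t)/t$ is decreasing, this and Lemma 3(b) give
$$N(t)\ge t\delta_0/6\quad(t\le T),\qquad\Psi(y,p,T)\lesssim\ell\,\|y\|_1.\tag{7}$$

**Step 2: define the potential and the error terms.** We run the argument twice, once for each entry of the minimum in $\Lambda$. In case A, let $d=0$. In case B, let $d=(q-2p)^+$. In both cases set
$$x=r+d,\qquad y=x-c^+\mathbf 1,\qquad\Psi(u)=\Psi\big(x(u),p(u),T(u)\big).$$
Then $x^+=r^+$, $x^-\le r^-$ and $d\le r^-$. In case B, $x_i^-=\min\{r_i^-,p_i\}$, and $x_i=-p_i$ whenever $d_i>0$. Define the nonnegative quantities
$$F=\sum_ir_i^+|r_i-c|,\qquad G=\delta_0\frac{\dot T}T,\qquad Z=\sum_i\phi_i(T)(x_i^-)^2,\qquad D=\sum_ip_id_i.$$
Lemma 1(a) and $\phi_i(T)\le Tp_i$ give
$$G=-T\frac d{du}\|r^+\|_2^2\ge2\sum_i\phi_i(T)(r_i^+-c^+)^2.$$
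Since $y_i=(r_i^+-c^+)-x_i^-$, it follows that
$$\sum_i\phi_i(T)y_i^2\le G+2Z.\tag{8}$$

**Step 3: differentiate the potential.** The function $\Psi(u)$ is locally Lipschitz. Fix a time at which it and $x$ are differentiable, and write $J=J(p)$ and $K=K_p$. Let $w=\dot x+Jx=\dot d+Jd$ and $\beta_i^\varepsilon=p_ie^{\varepsilon(c^+-r_i)}$. As $\varepsilon\downarrow0$,
$$x(u+\varepsilon)=e^{-\varepsilon J}x+\varepsilon w+o(\varepsilon),\qquad p(u+\varepsilon)=e^{-\varepsilon c^-}\beta^\varepsilon+o(\varepsilon).$$
Because $\Psi(\cdot,\kappa\beta,T)=\Psi(\cdot,\beta,\kappa T)$, dropping the factor $e^{-\varepsilon c^-}\le1$ can only increase the potential. Uniformly for bounded $t$,
$$K_{\beta^\varepsilon}(t)\,x(u+\varepsilon)=K(t+\varepsilon)x+\varepsilon K(t)w+\varepsilon\sum_i(c^+-r_i)\,\partial_iK(t)x+o(\varepsilon).$$
Take norms, integrate over $[0,T(u+\varepsilon)]$, and use $|c^+-r_i|\le|y_i|+d_i$. This gives
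$$\dot\Psi\le-\|Jx\|_1+(1+\dot T)\|K(T)x\|_1+\Psi(w,p,T)+\sum_i(|y_i|+d_i)\int_0^T\|\partial_iK(t)x\|_1\,dt.\tag{9}$$

**Step 4: bound each term.** Since $\|Jd\|_1\le2D$, we have $\|Jx\|_1\ge\|\dot p\|_1-2D$. By (7), we also have $\Psi(w,p,T)\lesssim\ell(\|\dot d\|_1+D)$.

By (2), $\|K(T)x\|_1\lesssim\delta_0/T$, so $\dot T\|K(T)x\|_1\lesssim G$. For the remaining copy of $\|K(T)x\|_1$, there are two possibilities.

- If $c\le1/(2T)$, then $F\ge\|r^+\|_2^2-c\delta\ge\delta_0/(2T)$. Hence $\|K(T)x\|_1\lesssim F$.
- If $c>1/(2T)$, then $K(T)x=K(T)y$ and (2) give $\|K(T)x\|_1\lesssim c\,n_y(T)$. Here $c=x_i-y_i\le r_i^++|y_i|$, and $y_i=r_i-c$ wherever $r_i>0$. Thus $c|y_i|\le r_i^+|r_i-c|+y_i^2$, and (8) gives $\|K(T)x\|_1\lesssim F+G+Z$.

Now consider the last sum in (9). Since $K_\beta\mathbf 1=0$ for every $\beta$, we have $\partial_iK\,x=\partial_iK\,y$. Lemma 3(c) and (8) bound the part weighted by $|y_i|$ by $C(G+Z)$.

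For the part weighted by $d_i$, apply (3) to $x$. The terms $|x_i|=p_i$ contribute at most $CD$. For $t\le T$, Cauchy–Schwarz and (7) give
$$\frac{n_x}N\le\sqrt{\frac{\delta_0/T+Z}{N}}\lesssim\frac1{\sqrt t}\Big(\frac1{\sqrt T}+\sqrt{\frac Z{\delta_0}}\Big).$$
Since $\phi_i'=p_i/(1+tp_i)^2$, we have $\int_0^T\phi_i'\,t^{-1/2}dt\le\min\{2p_i\sqrt T,\frac\pi2\sqrt{p_i}\}$. The terms $n_x/N$ therefore contribute at most a constant times
$$D+\sqrt{Z/\delta_0}\,\sum_id_i\sqrt{p_i}\le D+\sqrt{ZD},$$
where we used $\|d\|_1\le\delta_0$. Altogether,
$$\|\dot p\|_1+\dot\Psi\lesssim F+G+Z+\ell\,(D+\|\dot d\|_1).\tag{10}$$

**Step 5: integrate over $[0,u_1]$.** Lemma 1(b) gives $\int c^-\delta\le\delta_0$. Step 1 gives $\int G\le\delta_0\log(4V/k_+)\le\mathcal E_+$.

*The term $F$.* Write
$$F=2\sum_ir_i^+(r_i-c)^++\sum_ir_i^+(c-r_i).$$
By Lemma 1(c), the first sum is at most $-\frac d{du}\sum_kS_k/k$. Moreover, $S_k(0)\le\min\{\delta_0,\sqrt k\,\|r(0)^+\|_2\}$. The integrand in (6) is decreasing, so $\sum_kS_k(0)/k\le\mathcal E_+$. The second sum is the derivative of
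$$\sum_i\int_0^{r_i^+}\frac{\xi}{q_i+\xi}\,d\xi,$$
which lies in $[0,\delta_0]$. Hence $\int F\le2\mathcal E_++\delta_0$.

*The terms $D$ and $\|\dot d\|_1$.* These vanish in case A. In case B, $\dot d_i=-2\dot p_i\mathbf 1\{d_i>0\}$. If $d_i>0$, then $p_i\le r_i^-$, and so
$$\dot p_i+c^-r_i^-\ge p_ir_i^-\ge p_id_i\ge0.$$
Summing over these indices gives
$$D\le-\frac12\frac d{du}\|d\|_1+c^-\delta,\qquad\|\dot d\|_1\le-\frac d{du}\|d\|_1+4c^-\delta.$$
Hence $\int(D+\|\dot d\|_1)\lesssim\delta_0$.

*The term $Z$.* For $\xi>0$, define
$$h_i(\xi)=\frac{T_*(q_i-\xi)^+}{1+T_*\xi}\ \text{ in case A},\qquad h_i(\xi)=\min\Big\{1,\frac{(q_i-\xi)^+}\xi\Big\}\ \text{ in case B}.$$
In both cases, $\phi_i(T)x_i^-\le p_ih_i(p_i)\le r_i^-$. Wherever $r_i<0$, we have $p_ir_i^-\le\dot p_i+c^-p_i$. Therefore
$$Z\le\sum_ih_i(p_i)\,p_ir_i^-\le\sum_ih_i(p_i)\,\dot p_i+c^-\delta,\qquad\int Z\le\sum_i\int_{p_i(0)}^\infty h_i(\xi)\,d\xi+\delta_0.$$
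In case B, the last sum is at most $\delta_0$. In case A, Jensen's inequality bounds it by
$$\sum_ir_i^-(0)\log\big(1+T_*r_i^-(0)\big)\le\delta_0\log(1+4V/k_-)\le\mathcal E_-.$$

*The potential.* We have $\Psi(u_1)\ge0$. In case A, Lemma 3(a) and the triangle inequality give $\Psi(0)\lesssim\mathcal E_++\mathcal E_-$. In case B, (7) gives $\Psi(0)\lesssim\ell\delta_0$. Integrating (10) and taking the better case yields
$$\int_0^{u_1}\|\dot p\|_1\,du\lesssim\mathcal E_++\min\{\mathcal E_-,\ell\delta_0\}\lesssim\Lambda(\delta_0,k_+,k_-).$$

**Step 6: sum over successive halvings.** Restart the argument when $\delta$ reaches $2^{-n}\delta_0$. By Lemma 1(a), the new values of $k_\pm$ are at least $4^{-n}k_\pm$. The new value of $\Lambda$ is thus at most $2^{-n}(1+3n)\Lambda(\delta_0,k_+,k_-)$. These intervals cover $[0,\infty)$, and summing over $n\ge0$ proves the theorem. ∎

### A.4 Matching Lower Bounds

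Equation (1) is a polynomial vector field on the closed simplex and preserves supports. Its solution at a fixed time is continuous in $(p_0,q)$. Since length is a supremum over inscribed polygons, $\mathrm{Len}$ is lower semicontinuous. In Steps 1 and 2, $a$ and $b$ are positive integers, and $\delta\in(0,1]$ without an argument is a fixed parameter.

**Step 1: spread the excess.** Suppose $a\le W:=V-b$, and write $[k]=\{1,\dots,k\}$. Set
$$q=(1-\delta)e_1+\frac\delta b\mathbf 1_{[V]\setminus[W]},\qquad p^{(k)}=(1-\delta)e_1+\frac\delta k\mathbf 1_{[k]}\quad(a\le k\le W).$$
The pair $(p^{(a)},q)$ has statistics $(\delta_0,k_+,k_-)=(\delta,a,b)$. On $[k]$, the vectors $q$ and $p^{(k)}$ differ by a constant. A student with support $[k]$ therefore follows (1) with teacher $p^{(k)}$, and it converges to $p^{(k)}$ by Lemma 1(b).

Fix $\varepsilon>0$. We claim that, for each $k$, some trajectory with support $[k]$ starts in the open $\varepsilon$-ball around $p^{(a)}$ and then visits the open $\varepsilon$-balls around $p^{(a+1)},\dots,p^{(k)}$ in order. For $k=a$, take the constant trajectory. Given such a trajectory for $k$, perturb its starting point slightly so that its support is $[k+1]$. The finitely many earlier visits persist by continuity, and the new trajectory converges to $p^{(k+1)}$. This proves the claim.

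A further perturbation to full support adds a visit near $q$. We may then perturb $q$ to be strictly positive while keeping all the visits. The total variation distance from $p^{(k)}$ to $p^{(k+1)}$ is $\delta/(k+1)$, and that from $p^{(W)}$ to $q$ is $\delta$. Thus strictly positive pairs tending to $(p^{(a)},q)$ achieve
$$\mathrm{Len}\ge\delta\,(1+H_W-H_a)-o(1).\tag{11}$$

**Step 2: spread the deficit.** Suppose $n\ge2$ satisfies $2^{n+2}b\le V$ and $4^{n+1}\delta\le1$. Take disjoint blocks $B_0,\dots,B_n$ with $|B_j|=2^jb$. The set $I$ of remaining tokens has $|I|>V/2$. Let $q$ vanish on $I$ and equal $\theta_j=\kappa4^{-j}/b$ on $B_j$, where $\kappa\in(1/2,1)$ normalizes $q$. Let $r(0)$ equal $-\delta/b$ on $B_0$, equal $\delta/|I|$ on $I$, and vanish elsewhere. The statistics are $(\delta,|I|,b)$. We show that
$$\mathrm{Len}\gtrsim(n-1)\,\delta.\tag{12}$$

Since $c\ge\min_ir_i$, the smallest residual never decreases. Hence $p_i\ge\theta_j-\delta/b\ge\theta_j/2\ge\delta/b$ on $B_j$. The coordinates in $I$ stay equal by symmetry. As long as all block residuals are nonpositive,
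$$c\le\delta(u)\big(\delta(u)/|I|-\delta/b\big)<0.$$
A residual cannot cross zero upward while $c<0$. Both properties therefore hold for all time.

Put $U(u)=\int_0^uc^-$. On the blocks, $\frac d{du}r_i^-=p_i(c^--r_i^-)$. For $i\in B_j$ with $j\ge1$, variation of constants gives
$$\tfrac12\theta_je^{-\theta_ju}\,U(u)\le r_i^-(u)\le\theta_jU(u).\tag{13}$$
On every block we also have $\frac d{du}\log p_i=r_i^--c^-$, so
$$\int_0^ur_i^-\le U(u)+\log\frac{q_i}{p_i(0)}\le U(u)+\frac{2r_i^-(0)}{\theta_0}.\tag{14}$$

Fix $2\le j\le n$. Let $u_j=1/\theta_j$ and $X_j=|B_j|\theta_jU(u_j)=\kappa2^{-j}U(u_j)$. Average the nonincreasing function $\delta(u)=\sum_ir_i^-(u)$ over $[0,u_j]$, using (14) on $B_0,\dots,B_j$ and (13) on the later blocks. This gives
$$\delta(u_j)\le2X_j+2\cdot4^{-j}\delta+X_j\le3X_j+\delta/8.$$
The equation on $I$ gives $\frac d{du}\log\delta(u)=-c^--\delta(u)/|I|$. Since $u_j\delta/|I|\le1/2$, we obtain $\delta(u_j)\ge\delta e^{-U(u_j)-1/2}$.

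If $U(u_j)\le1/2$, these two bounds imply $X_j\ge\delta/13$. If $U(u_j)>1/2$, then $X_j\ge2^{-j-2}\ge\delta$. In either case, (13) shows that block $B_j$ has lost mass at least $X_j/(2e)\ge\delta/(26e)$ by time $u_j$. Summing over the disjoint blocks proves (12).

**Step 3: prove Theorem 2.** Given real $a,b\le V/4$, use the two constructions with parameters $\delta/2$, $\lfloor a\rfloor+1$ and $\lfloor b\rfloor+1$. Both integers are at most $V/2$. The required constraints then hold strictly, so they survive a small perturbation to strictly positive pairs.

Equation (11) gives a length of order at least $\delta(1+\log(V/a))$. If $\min\{V/b,1/\delta\}$ is below a suitable absolute constant, this already suffices. Otherwise, take the largest admissible $n$ in (12), which gives a length of order at least $\delta\log\min\{V/b,1/\delta\}$. The longer of the two paths proves the theorem. ∎

### A.5 Worst-Case Length, Inflation and Reversals

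**Proof of Theorem 3.** Lemma 1(c) with $k=1$ gives $-\dot M\ge M(M-c)$. Therefore
$$\tfrac12\|\dot p\|_1=\sum_ip_i(r_i-c)^+\le M-c\le-\frac d{du}\log M.$$
The length accumulated before $M\le1/V$ is at most $\log\max\{1,VM_0\}$. At that time $\|r^+\|_2^2\le\delta/V$, so the restarted flow has $V/k_+\le1/\delta$. Theorem 1 bounds its length by $C\delta(1+2\log(1/\delta))\lesssim1$. The lower bound is (11) with $a=b=\delta=1$. ∎

The polygon in that example also has Euclidean length at least $H_{V-1}$. Together with $\|\dot p\|_2\le\|\dot p\|_1/\sqrt2$, this gives the Euclidean range stated in Section 6.

**Proof of Theorem 4.** The first pair of bounds follows from (11) and $\Lambda(\delta_0,k_+,k_-)\le\delta_0(1+2\log V)$.

By (6), $\mathcal E(y)\le2\sqrt V\|y\|_2$. Hence $\Lambda(\delta_0,k_+,k_-)\le\mathcal E_++\mathcal E_-\lesssim\sqrt V\|p_0-q\|_2$. Summing Theorem 1 over positions $j$ gives
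$$\int_0^\infty\|\dot P\|_2\,du\lesssim\sqrt V\sum_{j=1}^m\|p_j(0)-q_j\|_2\le\sqrt{mV}\,\|P_0-Q\|_2.$$

For the Euclidean lower bound, let $n=m(V-1)$. For small $\eta>0$, assign the values $\eta,\eta^2,\dots,\eta^n$ to the teacher probabilities $q_{j,v}$ with $v\ge2$. At each position, put the remaining mass on token 1. For each such distribution $q$,
$$q_1\sum_{v\ge2}q_v(y_v-y_1)^2\le y^\top J(q)y\le\sum_{v\ge2}q_v(y_v-y_1)^2.$$
The map $y\mapsto(y_v-y_1)_{v\ge2}$ is an isomorphism from the zero-sum vectors to $\mathbb R^{V-1}$. By the min–max principle, the positive eigenvalues of $A=\bigoplus_jJ(q_j)$ are comparable to $\eta,\dots,\eta^n$, with constants depending only on $V$.

Let $R_1,\dots,R_n$ be corresponding orthonormal eigenvectors, and let $R=\sum_lR_l$. At time $u=\eta^{-l-1/2}$, we have $e^{-uA}R=\sum_{k>l}R_k+o(1)$ as $\eta\to0$. The polygon through these points and $R$ has length $n-o(1)$.

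For fixed $\eta$, start the flow at $P_0=Q+\varepsilon R$. Linearization gives $P(u)=Q+\varepsilon e^{-uA}R+o(\varepsilon)$ at each of these times, while $\|P_0-Q\|_2=\varepsilon\sqrt n$. Letting $\varepsilon\to0$ and then $\eta\to0$ shows that the supremum is at least $\sqrt n$. ∎

**Proof of Corollary 5.** Each reversal uses at least $2\gamma/L$ of the path's length in the metric $\mathrm{TV}$. By Theorem 4, that length is at most $C\,\mathrm{TV}(P_0,Q)\log V$.

For the lower bound, use Step 1 of Appendix A.4 with $a=b=\delta=1$. The points $p^{(2^l)}$, for $0\le l\le\lfloor\log_2(V-1)\rfloor$, are pairwise at total variation distance at least $1/2$. Let $s$ be the distance to the set of these points with even $l$, and let $\tau=1/4$. This score is $1$-Lipschitz. A trajectory that passes within $1/8$ of each point in order makes a $1/8$-reversal between every two consecutive points. ∎
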